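\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0.3em}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\Cmax}{C_{\max}}

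\title[A Square-Root Law for Growing Alphabets]
{A Square-Root Law for Growing Alphabets in the Shuffle Model:\\
Data-Dependent Noise and the Limits of Privacy Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Single-message shuffle protocols are usually obtained by amplifying a locally private channel, or by
bounding its privacy blanket.  We show that on growing alphabets both methods can lose a polynomial
factor in sample complexity, whatever channel they are applied to, and we determine the largest
possible loss.  With $n$ users, central privacy $(\eps,\delta)$ with $\delta\ll n^{-2}$, $d$ inputs
and $k$ outputs, it is
\[
\sqrt{\min\{d,\;k,\;n\eps,\;1/\eps\}}
\]
up to powers of $\log(1/\delta)$.  This reaches $n^{1/4}$ at $\eps=n^{-1/2}$.  The lower bound comes
from an explicit channel in which the majority of users selects a query by withholding noise from
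it.  The channel is private over arbitrary backgrounds, and it outperforms even a trusted curator
who adds data-independent noise to linear statistics.  The upper bound holds for all statistical
tasks at once: it simulates the entire shuffled experiment on i.i.d.\ inputs, and it assumes privacy
only for canonical neighboring pairs.  If all admissible populations share a known component of
mass $\gamma$, the same law holds with $1/\gamma$ added to the minimum.  In particular, for frequency
estimation and linear queries in any norm, growing alphabets save at most logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}

In the single-message shuffle model, each of $n$ users passes an input through a common channel
$W:[d]\to\Delta([k])$, and the analyst sees only the histogram of the reports \cite{Bittau,Cheu}.
The standard design method is to take a good $\eps_0$-locally differentially private ($\eps_0$-LDP)
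channel and apply an amplification theorem \cite{Erlingsson,Balle,FMT}.  By the result of Feldman,
McMillan, and Talwar \cite{FMT}, the histogram is $(\eps,\delta)$-private once
\begin{equation}\label{eq:recipe}
\Cmax(\eps_0):=\frac{(e^{\eps_0}-1)^2}{e^{\eps_0}}\lesssim\frac{n\eps^2}{\log(1/\delta)}.
\end{equation}

On large alphabets this test can misjudge a channel.  Shvets \cite{Shvets} identifies $\Cmax(\eps_0)$
as the extreme value of the $\chi^2$ divergence between two rows.  That paper characterizes the
\emph{diluting} families, in which the divergence vanishes as the alphabet grows, and argues that the
shuffle model needs a design theory of its own.  Its evidence concerns the privacy of given channels
and constant factors in frequency estimation.  This leaves a basic question:
\begin{quote}
Can a shuffled channel on a large alphabet solve a problem that no amplified local protocol solves
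with a comparable number of users?  If so, how many users can it save?
\end{quote}

We answer both parts.  Let the \emph{gain} $G$ be the largest factor by which the number of users must
grow before an amplified protocol can reproduce the output of an $(\eps,\delta)$-private shuffled
channel on i.i.d.\ inputs.  We allow the side information that the population contains a known
component of mass $\gamma\ge0$.  Our main theorem is
\begin{equation}\label{eq:law-intro}
G=\widetilde\Theta(\sqrt g\,),\qquad
g:=\min\Bigl\{d,\;k,\;\frac1\gamma,\;n\eps,\;\frac1\eps\Bigr\},
\end{equation}
where $\widetilde\Theta$ hides powers of $\log(1/\delta)$ only.

The gain comes from noise that depends on the data.  A blanket analysis credits only the noise that
\emph{every} input supplies.  But privacy is required one dataset at a time, and different datasets
may supply noise in different places.  In our channel, most users hold the index of one of $D$
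queries, and they add much less noise to that query than to the others.  The selected query is then
answered accurately, as if a first round of interaction had chosen it.  Privacy survives because no
dataset can leave two queries short of noise.

The results fall into three groups: separation, simulation, and the resulting law.

\subsection*{I. Separation}

\smallskip\noindent
\textbf{(A) An explicit family} (Theorem~\ref{thm:hole}).
A channel with $2D+1$ outputs estimates the selected query on a minority of about $n_0$ users with mean
squared error $\widetilde O\bigl(D/n_0+1/(n_0\eps)^2\bigr)$.  The privacy term does not depend on $D$.

\smallskip\noindent
\textbf{(B) A barrier for data-independent noise} (Theorem~\ref{thm:barrier}).
On the same problem, every \emph{oblivious} mechanism has mean squared error
$\Omega\bigl(\min\{1,D/(n_0\eps)^2\}\bigr)$.  This class contains amplified protocols, protocols
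certified by the privacy blanket, and central mechanisms that add data-independent noise to linear
statistics.

\subsection*{II. Simulation}

\smallskip\noindent
\textbf{(C) Canonical privacy forces a $\chi^2$-budget} (Theorem~\ref{thm:envelope}).
After a negligible change, a canonically private channel has row ratios $O(n\eps)$ and pairwise
$\chi^2$ divergences $O(n\eps^2)$.  Thus the budget adopted in \cite{Shvets} is a necessary condition
at finite $n$, uniformly in the alphabets.

\smallskip\noindent
\textbf{(D) Alphabet-sensitive simulation} (Theorem~\ref{thm:simulation}).
The histogram of any such channel can be simulated, within total variation $6n\sqrt\delta$, by an
amplified protocol with $O(n\sqrt g\log^4(1/\delta))$ users.

\subsection*{III. The law}

\smallskip\noindent
\textbf{(E) The square-root law} (Theorem~\ref{thm:law}).
The bounds match simultaneously in all five terms of $g$.  The law is unchanged if amplified
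protocols are replaced by arbitrary oblivious mechanisms.

\smallskip\noindent
\textbf{(F) No polynomial gain for linear problems} (Corollary~\ref{cor:linear}).
For estimation of the input distribution in any seminorm, amplification is optimal up to a factor two
in error and a polylogarithmic factor in users.

\paragraph{Scope and limitations.}
Privacy is worst-case, while utility is measured on i.i.d.\ inputs.  All users of a shuffled channel
apply the same channel.  The competing mechanisms may use a public seed and arbitrarily long
messages.  The lower bound holds in spite of this freedom, and the simulation uses it.  The
separating channel needs no seed.  We have not optimized constants or logarithms.

\paragraph{Separation from prior work.}
The table lists the closest results.  We know of no earlier polynomial separation between
single-message shuffling and amplified local privacy.

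\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.19\textwidth}p{0.38\textwidth}p{0.32\textwidth}}
\hline
Work & Result & Difference from this paper\\
\hline
Cheu et al.\ \cite{Cheu}; see also \cite{BalcerCheu,Chen}
& A private shuffled channel is $(\eps+\log n,\delta)$-LDP, and yields a pure local protocol with
parameter $8(\eps+\log n)$.
& These parameters are too large for \eqref{eq:recipe} and do not reflect the alphabets.\\
\hline
Feldman et al.\ \cite{FMT}
& Order-optimal amplification in terms of $\eps_0$, and a better bound for $k$-ary randomized response.
& Optimality concerns the worst $\eps_0$-LDP channel, not the best protocol for a task.\\
\hline
Balle et al.\ \cite{Balle}; Su et al.\ \cite{Su}
& The blanket bound, and its optimality among decomposition-based bounds.
& We lower-bound the sample complexity of every channel that it certifies.\\
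\hline
Shvets \cite{Shvets}
& Dilution of canonical experiments, and optimal low-budget equivariant frequency estimation.
& We treat all backgrounds and all i.i.d.\ tasks.\\
\hline
\end{tabular}
\end{center}

\paragraph{Relation to Takagi and Liew.}
Takagi and Liew \cite{TakagiLiew} ask whether $\eps_0$ describes amplification adequately.  They
enclose the privacy of a fixed channel between a blanket bound and a homogeneous-background bound,
and find that the two are equal or close for standard mechanisms.  Their regime is
$\eps=\widetilde\Theta(n^{-1/2})$, which is where \eqref{eq:law-intro} is largest.  Our separation shows
that on growing alphabets the blanket bound can be polynomially loose, and that the loss cannot be
repaired by redesigning the channel.

\paragraph{Origins of the techniques.}
Problems in which one part of the data selects a query about another are familiar from lower bounds
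on interaction \cite{KLNRS,Joseph,Beimel}.  Here such a problem is solved in one round.  The proof of
(B) follows the hybrid and orthogonality method of Cheu and Ullman \cite{CheuUllman}.  The simulation
draws on publicly sampled candidates \cite{BassilySmith,BNS}, Poisson channel simulation
\cite{LiElGamal}, and unary encoding \cite{RAPPOR}.  Apart from classical inequalities, the minimax
theorem, and basic facts on Poisson processes, everything used is proved below.

\section{Model and notation}

Throughout, $d,k\ge2$ and
\begin{equation}\label{eq:standing}
\frac1n\le\eps\le1,\qquad 0<\delta\le(10^3n)^{-2},\qquad L:=\log(1/\delta).
\end{equation}
The letters $c,C$ denote positive absolute constants.  We write $W_x:=W(\cdot\mid x)$ and
$\theta W:=\sum_x\theta_xW_x$ for $\theta$ in the simplex $\Delta_d$.  The privacy curve is
\[
\delta_{Q\|P}(\eps):=\sup_A\{Q(A)-e^\eps P(A)\}.
\]
It is jointly convex and does not increase under post-processing.  A channel $B$ is
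$(\eps,\delta)$-LDP if $\delta_{B_a\|B_b}(\eps)\le\delta$ for all $a,b$, and $\eps_0$-LDP if it is
$(\eps_0,0)$-LDP.

\begin{definition}
A channel $W$ is \emph{private} if $\delta_{Q\|P}(\eps)\le\delta$ whenever $P,Q$ are the histogram laws
of two datasets of size $n$ that differ in one entry.  It is \emph{canonically private} if this holds
whenever $P$ comes from a dataset $(a,\dots,a)$ and $Q$ from $(b,a,\dots,a)$.
\end{definition}

\subsection*{Competing mechanisms}

A competing mechanism has $N$ users and the same $(\eps,\delta)$.  It may depend on a public seed that
is independent of the data.  The following conditions are then required for every value of the seed.

\begin{definition}\label{def:amplified}
An \emph{amplified protocol} shuffles the reports of an $\eps_0$-LDP channel with countable output
alphabet, where
\begin{equation}\label{eq:amplified}
N\ge10^3L,\qquad \Cmax(\eps_0)\le\frac{N\eps^2}{10^3L}.
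\end{equation}
A mechanism $M$ on $[d]^N$ is \emph{oblivious} if for every position $i$ there is an
$(\eps,\delta)$-LDP channel $B^{(i)}$ such that, for every background $(x_j)_{j\ne i}$, the channel
$x_i\mapsto M(x)$ is a post-processing of $B^{(i)}$.
\end{definition}

The post-processing may depend on the background, but the certificate $B^{(i)}$ may not.  Oblivious
mechanisms are $(\eps,\delta)$-differentially private.  Remark~\ref{rem:blackbox} shows that our
conclusions do not depend on the particular amplification condition \eqref{eq:amplified}.

\subsection*{The gain}

For $\gamma\in[0,1]$ and $\pi\in\Delta_d$, let $\Delta_d(\gamma,\pi):=\{\theta\in\Delta_d:\theta\ge\gamma\pi\}$.
For $\gamma=0$ this is the whole simplex, and we read $1/\gamma=\infty$ in \eqref{eq:law-intro}.

\begin{definition}
A mechanism \emph{simulates $W$ with error $\alpha$} on $\Delta_d(\gamma,\pi)$ if some randomized function
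of its output and seed has the following property.  For every $\theta\in\Delta_d(\gamma,\pi)$, when the
$N$ inputs are i.i.d.\ from $\theta$, its law is within total variation $\alpha$ of $\Mult(n,\theta W)$.

Let $N^{\mathrm{amp}}(W,\pi)$ be the least $N\ge n$ for which an amplified protocol simulates $W$ with
error $1/10$.  Set
\[
G^{\mathrm{amp}}:=\sup_{W,\pi}\frac{N^{\mathrm{amp}}(W,\pi)}{n},
\]
where $W:[d]\to\Delta([k])$ ranges over private channels.  Define $G^{\mathrm{obl}}$ in the same way with
oblivious mechanisms.
\end{definition}

A simulation with error $\alpha$ transfers every test, estimator, or learning algorithm, and changes
its success probability by at most $\alpha$.

\subsection*{Hiding in an i.i.d.\ background}

We use Bernstein's inequality in the following form \cite[Ch.~2]{BLM}.  Let $S$ be a sum of independent
centered variables bounded by $J$ in absolute value, or a centered sum over a Poisson process of terms
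bounded by $J$ in absolute value.  If $S$ has variance at most $\sigma^2$, then
\begin{equation}\label{eq:bernstein}
\PP\bigl(S>\sqrt{2\sigma^2\ell}+J\ell\bigr)\le e^{-\ell}\qquad(\ell>0).
\end{equation}

\begin{lemma}[Homogeneous reference]\label{lem:reference}
Let $W_a,W_b\ll R$ be distributions on a countable set.  Let $P_x$ be the law of the multiset formed
by one draw from $W_x$ and $n'-1$ independent draws from $R$.  If
\[
\frac{W_b}{R}\le\frac{n'}{100L},\qquad
\frac{|W_a-W_b|}{R}\le\frac{n'\eps}{100L},\qquad
\sum_y\frac{(W_a(y)-W_b(y))^2}{R(y)}\le\frac{n'\eps^2}{100L},
\]
then $\delta_{P_a\|P_b}(\eps)\le\delta/2$.
\end{lemma}

\begin{proof}
Place the special draw at a uniformly random position.  As in \cite[Lemma~3.1]{Shvets}, the density with
respect to $R^{\otimes n'}$ is $f_x=\frac1{n'}\sum_i(W_x/R)(Y_i)$.  The first hypothesis forces
$n'\ge100L$.  Work under $P_a$.  The Chernoff bound for the $n'-1$ background terms gives
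$f_b\ge(n'-1)/(2n')\ge1/4$, except with probability $e^{-100L/16}\le\delta^2$.  Next apply
\eqref{eq:bernstein} with $\ell=2L$ to the background terms of $f_a-f_b$, and bound the special term
directly.  This gives
\[
f_a-f_b\le(0.2+0.02+0.01)\eps\le\eps/4,
\]
except with probability $\delta^2$.  Hence
$\delta_{P_a\|P_b}(\eps)\le P_a(f_a>e^\eps f_b)\le2\delta^2\le\delta/2$.
\end{proof}

For a channel $V$, let $m:=\min_xV_x$ and $R:=m+(1-\|m\|_1)\one_{\{\bot\}}$, where $\bot$ is a new symbol.
The \emph{blanket experiment} $B_x$ is the multiset formed by one draw from $V_x$ and $N-1$ draws from
$R$.  When $m>0$, the density formula above shows that $\delta_{B_a\|B_b}(\eps)$ is the blanket bound of
\cite[Lemma~5.3]{Balle}.

\begin{proposition}[Oblivious mechanisms]\label{prop:oblivious}
The following mechanisms, and their post-processings, are oblivious.
\begin{enumerate}
\item The shuffle of a channel whose blanket experiment is $(\eps,\delta)$-LDP.
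\item Every amplified protocol.
\item Every $(\eps,\delta)$-differentially private mechanism $\sum_i\varphi_i(x_i)+Z$, where the
$\varphi_i$ are vector-valued maps and $Z$ is independent of the data.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Given $B_{x_i}$, choose a uniformly random set of background users whose size is the number of
symbols $\bot$.  Replace these symbols by draws from $(V_{x_j}-m)/(1-\|m\|_1)$, one for each chosen user
$j$.  The result has the law of the shuffled reports.

(ii) Put $\lambda=e^{\eps_0}$.  Then $V_b\le\lambda m$ and $|V_a-V_b|\le(\lambda-1)m$.  Since
$\|V_a-V_b\|_1\le2(1-1/\lambda)$, we get $\sum_y(V_a-V_b)^2/m\le2\Cmax$.  The identity
$(\lambda-1)^2=\Cmax(\lambda-1)+\Cmax$ and \eqref{eq:amplified} give
\[
\lambda-1\le\Cmax+\sqrt{\Cmax}\le\frac{2N\eps}{10^3L},\qquad \lambda\le\frac{3N}{10^3L}.
\]
So Lemma~\ref{lem:reference} applies to the blanket experiment, and (i) concludes.

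(iii) Take $B^{(i)}_x$ to be the law of $\varphi_i(x)+Z$.  For a fixed background, the mechanism is a
translate of this channel.
\end{proof}

\section{An explicit separating family}

There are two kinds of inputs.  A \emph{pointer} is an index $z\in[D]$.  A \emph{record} is an element
$\xi$ of a finite set $\mathcal G$, on which queries $h_1,\dots,h_D:\mathcal G\to[-1,1]$ are given.

\begin{definition}[Selected-query problem]
Let $0<t\le1/D$.  A population $\theta$ on $[D]\sqcup\mathcal G$ \emph{selects} $z$ if the records have
total mass $t$ and the pointers other than $z$ have total mass at most $1/D$.  The goal is to estimate
the mean $h(\theta)$ of $h_z$ under the conditional law of the records.  The index $z$ is unknown.
\end{definition}

\begin{definition}[Hole channel]\label{def:hole}
Let $0<p\le1/2$ and $\eta:=pt/(2D)$.  The outputs are the pairs $(j,s)\in[D]\times\{\pm1\}$ and a null
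symbol $\circ$.  Set
\[
W(j,s\mid z)=\begin{cases}\eta,&j=z,\\ D\eta,&j\ne z,\end{cases}
\qquad
W(j,s\mid\xi)=\frac{p}{2D}\Bigl(1+\frac{s\,h_j(\xi)}2\Bigr),
\]
and give the remaining mass of each row to $\circ$.
\end{definition}

We call $\{(j,+1),(j,-1)\}$ the $j$th \emph{block}.  Since $Dt\le1$, every row gives $\circ$ mass at least
$1-p\ge1/2$.  Every other entry is at most $p/D$.  It is also at least $D\eta/2$, unless it lies in row
$z$ and block $z$ for some pointer $z$.

\begin{theorem}[Privacy and accuracy of the hole channel]\label{thm:hole}
Let $D\ge15$ and $c_\ast:=3\cdot10^4$.  Suppose that
\begin{equation}\label{eq:hole-parameters}
\frac{c_\ast L}{n}\max\Bigl\{D,\frac1\eps\Bigr\}\le t\le\frac1D,
\qquad
p=\min\Bigl\{\frac12,\frac{Dnt\eps^2}{c_\ast L}\Bigr\}.
\end{equation}
\begin{enumerate}
\item The hole channel is private.
\item There is an estimator $\widehat h$, computed from the histogram, such that for every population
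$\theta$ that selects some index,
\[
\E\bigl(\widehat h-h(\theta)\bigr)^2
\le\min\Bigl\{\frac1{100},\;C\Bigl(\frac D{nt}+\frac L{(nt\eps)^2}\Bigr)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $U$ give mass $D\eta$ to each $(j,s)$ and the remaining mass, which is at least $1/2$, to $\circ$.
Let $R$ be $U$ or one of the pointer rows $W_z$.  For all inputs $a,b$, both $W_b/R$ and $|W_a-W_b|/R$
are at most $p/(D\eta)=2/t$.  At most one block of $R$ has entries smaller than $D\eta$, so
\[
\sum_y\frac{(W_a(y)-W_b(y))^2}{R(y)}
\le2\,\frac{(p/D)^2}{\eta}+2D\,\frac{(p/D)^2}{D\eta}+2p^2
\le\frac{9p}{Dt}.
\]
By \eqref{eq:hole-parameters}, Lemma~\ref{lem:reference} applies to each such $R$ whenever $n'\ge n/32$.

It remains to find enough draws from one such $R$ in an arbitrary background of $n-1$ users.
Repeatedly remove a pair of background users who do not both hold the same pointer.  When this is no
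longer possible, either at most one user is left or all remaining users hold the same pointer $z$.

Suppose that at least $(n-1)/2$ users remain.  Apply the lemma with $R=W_z$.  Adding the independent
reports of the paired users is a post-processing.

Otherwise there are at least $(n-1)/4$ pairs.  Fix a pair and a symbol $(j,s)$.  One member reports
$(j,s)$ with probability at least $D\eta/2$, and the other reports $\circ$ with probability at least
$1/2$.  Also, both report $\circ$ with probability at least $1/4$.  So the law of the pair's multiset of
reports is a mixture that gives weight $1/4$ to the law of $\{Y,\circ\}$ with $Y\sim U$.  At least
$(n-1)/32$ pairs use this component, except with probability $e^{-(n-1)/128}\le\delta/2$; here we use
$n\ge c_\ast L$.  Condition on the set of pairs that use it, and apply the lemma with $R=U$.  Joint
convexity bounds the privacy curve by $\delta/2+\delta/2$.

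(ii) By \eqref{eq:hole-parameters},
\begin{equation}\label{eq:neta}
n\eta=\min\Bigl\{\frac{nt}{4D},\frac{(nt\eps)^2}{2c_\ast L}\Bigr\}\ge\frac{c_\ast L}4.
\end{equation}
Let $\theta$ select $z$.  The pointer $z$, the other pointers, and the records each contribute at most
$2n\eta$ to the expected count of block $z$.  Since $\theta_z\ge1-2/D$, every other block has expected
count at least $2(D-2)n\eta\ge26n\eta$.  By Chernoff bounds, block $z$ has fewer than $12n\eta$ reports
and all other blocks have more than $13n\eta$, except with probability $De^{-2n\eta}\le\delta$.

Let $H$ be the histogram and $\widehat z$ a block of least count.  Let $\widehat h$ be
$(H_{\widehat z,+1}-H_{\widehat z,-1})/(n\eta)$, clipped to $[-1,1]$.  The difference $H_{z,+1}-H_{z,-1}$
has mean $n\eta\,h(\theta)$ and variance at most $6n\eta$.  Thus the mean squared error is at most
$6/(n\eta)+4\delta$, and \eqref{eq:neta} gives both bounds.
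\end{proof}

\begin{remark}
On pointers, the hole channel is a thinned subset-selection mechanism with subsets of size $D-1$: the
report $j$ stands for $[D]\setminus\{j\}$.  At a matched budget, this subset size is the worst one for
frequency estimation \cite[Theorem~12.1]{Shvets}.  Here its role is to place the noise.
\end{remark}

\section{A lower bound for oblivious mechanisms}

Let $D=2^r-1\ge3$ and $\mathcal G=\mathbb F_2^r$.  Identify $[D]$ with the nonzero vectors of
$\mathbb F_2^r$, and put $h_z(\xi):=(-1)^{\langle z,\xi\rangle}$.  The hole channel then has $2D+1$ inputs
and $2D+1$ outputs.  Let $\pi$ be uniform on the pointers, and let $e_z$ be the point mass at the pointer
$z$.  For $0<\beta\le1$ define
\[
Q_z^\pm(\xi):=2^{-r}\bigl(1\pm\beta h_z(\xi)\bigr),
\qquad
\theta_z^\pm:=\Bigl(1-t-\frac1D\Bigr)e_z+\frac1D\,\pi+t\,Q_z^\pm.
\]
The population $\theta_z^\pm$ selects $z$, dominates $\pi/D$, and has $h(\theta_z^\pm)=\pm\beta$.  Write
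$M(\theta)$ for the joint law of the seed and the output of $M$ on i.i.d.\ inputs from $\theta$.

\begin{theorem}[Barrier for data-independent noise]\label{thm:barrier}
Let $\delta\le\eps/\sqrt D$.  Every oblivious mechanism $M$ with $N$ users satisfies
\begin{equation}\label{eq:barrier}
\frac1D\sum_z\TV\bigl(M(\theta_z^+),M(\theta_z^-)\bigr)\le\frac{4Nt\beta\eps}{\sqrt D}.
\end{equation}
Consequently, every estimator based on $M$ has worst-case mean squared error at least
$\frac14\min\{1,D/(8Nt\eps)^2\}$ in the selected-query problem.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:barrier} for a fixed seed.  Change the laws of the inputs from
$\theta_z^+$ to $\theta_z^-$ one user at a time.  At step $i$, the two output laws are obtained from
$\theta_z^+B^{(i)}$ and $\theta_z^-B^{(i)}$ by the same post-processing.  Therefore
\[
\TV\bigl(M(\theta_z^+),M(\theta_z^-)\bigr)\le\sum_{i=1}^N\TV\bigl(\theta_z^+B^{(i)},\theta_z^-B^{(i)}\bigr).
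\]
Fix $B=B^{(i)}$, which does not depend on $z$.  Let $\E_\xi$ denote the uniform average over records, and
put $\overline B:=\E_\xi B_\xi$ and $f_\xi:=\mathrm dB_\xi/\mathrm d\overline B$.  Then
\[
\TV(\theta_z^+B,\theta_z^-B)=t\beta\int\bigl|\E_\xi[h_z(\xi)f_\xi]\bigr|\dd\overline B.
\]
By convexity, both privacy curves between $B_\xi$ and $\overline B$ are at most $\delta$ at $\eps$.  So
clipping $f_\xi$ to $[e^{-\eps},e^\eps]$ changes it by at most $2\delta$ in $L^1(\overline B)$.  Write the
clipped function as $1+u_\xi$, so that $|u_\xi|\le2\eps$.  The functions $h_z$ are orthonormal and have
mean zero.  Bessel's inequality gives, pointwise,
\[
\sum_z\bigl(\E_\xi[h_z(\xi)(1+u_\xi)]\bigr)^2\le\E_\xi u_\xi^2\le4\eps^2.
\]
By Cauchy--Schwarz, the average over $z$ of $\TV(\theta_z^+B,\theta_z^-B)$ is at most
$t\beta(2\eps/\sqrt D+2\delta)$.  Summing over $i$ proves \eqref{eq:barrier}.

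For $\beta=\min\{1,\sqrt D/(8Nt\eps)\}$, some $z$ has total variation at most $1/2$.  Under one of the
populations $\theta_z^\pm$, a given estimator then errs by at least $\beta$ with probability at least $1/4$.
\end{proof}

\begin{remark}
For an arbitrary $(\eps,\delta)$-private central algorithm, each hybrid step costs at most
$t\beta(e^\eps-1+\delta)$.  This gives mean squared error at least $c\min\{1,(nt\eps)^{-2}\}$ with $n$
users.  So when $Dnt\eps^2\le L$, the error in Theorem~\ref{thm:hole} is within a factor $O(L)$ of the best
that any trusted curator can achieve.
\end{remark}

\section{What canonical privacy forces}

We turn to the upper bound.  Put
\[
\Lambda:=41n\eps,\qquad \chi:=2\Lambda^2/n.
\]
We shall use the following consequence of H\"older's inequality:
\begin{equation}\label{eq:holder}
\E|X|\ge(\E X^2)^{3/2}\big/(\E X^4)^{1/2}.
\end{equation}

\begin{lemma}[Tail and variance of the likelihood-ratio law]\label{lem:tail}
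In place of \eqref{eq:standing}, assume only $1/n\le\eps\le1$ and $\delta\le\eps/5$.  Let $W$ be
canonically private with positive entries.  Fix inputs $a,b$, and let $E:=\{y:W_b(y)>\Lambda W_a(y)\}$.
Then
\[
W_b(E)-W_a(E)\le4\delta,
\qquad
\sum_{y\notin E}\frac{(W_b(y)-W_a(y))^2}{W_a(y)}\le\frac{\Lambda^2}n.
\]
\end{lemma}

\begin{proof}
Put $\alpha:=e^\eps-1\in[\eps,1.8\eps]$.  For the first claim, assume $E\ne\varnothing$, and let
$p:=W_a(E)\le1/\Lambda$ and $q:=W_b(E)$.  Under the dataset $(a,\dots,a)$, the number $K$ of reports in
$E$ is $\Bin(n,p)$.  The likelihood ratio of $K$ for the canonical pair is
\[
\frac Kn\cdot\frac qp+\frac{n-K}n\cdot\frac{1-q}{1-p}=1+\kappa(K-np),
\qquad
\kappa:=\frac{q-p}{np(1-p)}.
\]
Here $\kappa\ge(\Lambda-1)/n\ge20\alpha$.  Privacy therefore gives $\delta\ge\kappa\,\E(K-np-1/20)_+$.

Suppose $np>1/2$.  Then $K$ has variance $\sigma^2\ge1/4$ and fourth central moment at most
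$3\sigma^4+\sigma^2\le7\sigma^4$.  By \eqref{eq:holder}, $\E(K-np)_+\ge\sigma/(2\sqrt7)>0.09$.  This gives
$\delta\ge0.8\alpha$, a contradiction.  So $np\le1/2$, and $(K-np-1/20)_+\ge K/4$ because $K$ is a
nonnegative integer.  Hence $\delta\ge\kappa np/4\ge(q-p)/4$.

For the second claim, let $Y_i$ be i.i.d.\ from $W_a$, and put $Z_i:=(W_b/W_a)(Y_i)-1$ and
$S:=\sum_{i\le n}Z_i$.  The canonical likelihood ratio is $1+S/n$, so $\E(S-n\alpha)_+\le n\delta$.  As $S$
is centered, $\E|S|\le2n(\alpha+\delta)\le4n\eps$.  For independent random signs $s_i$, symmetrization
gives $\E|\sum_is_iZ_i|\le8n\eps$.  Apply \eqref{eq:holder} conditionally on the $Z_i$ to obtain
\[
\E\sqrt X\le8\sqrt3\,n\eps,\qquad\text{where } X:=\sum_iZ_i^2\,\one\{Y_i\notin E\}.
\]
The summands of $X$ are at most $\Lambda^2$, so $\E X^2\le(\E X)^2+\Lambda^2\E X$.  If $\E X>\Lambda^2$, then
\eqref{eq:holder} applied to $\sqrt X$ gives $\E\sqrt X>\Lambda/\sqrt2$, a contradiction.  Thus
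$\E X\le\Lambda^2$, which is the claim.
\end{proof}

The exceptional set $E$ depends on the pair of inputs.  The next step removes all these sets at once,
without a union bound over inputs.

\begin{theorem}[Pure envelope with a $\chi^2$-budget]\label{thm:envelope}
Let $W$ be canonically private.  There are positive vectors $w_x\in\R^k$ such that, for all inputs $x,a,b$,
\begin{equation}\label{eq:envelope}
\|w_x-W_x\|_1\le5\sqrt\delta,\qquad w_b\le\Lambda w_a,\qquad
\sum_y\frac{(w_b(y)-w_a(y))^2}{w_a(y)}\le\chi.
\end{equation}
\end{theorem}

\begin{proof}
First replace each report by a uniform symbol with probability $\delta$.  This preserves canonical
privacy, makes all entries positive, and moves each row by at most $2\delta$ in $\ell_1$.  We keep the
name $W$.

For a vector $\mu$ with $\min_xW_x\le\mu\le\max_xW_x$, let $w_x(y)$ be $W_x(y)$ clipped to
$[\mu(y),\Lambda\mu(y)]$.  The second property in \eqref{eq:envelope} then holds, and
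\[
\|w_x-W_x\|_1=\sum_y\bigl[(\mu(y)-W_x(y))_++(W_x(y)-\Lambda\mu(y))_+\bigr].
\]
This is convex in $\mu$.  By the minimax theorem, to bound it for all $x$ it suffices to bound its mean
under an arbitrary prior on $x$, with $\mu$ depending on the prior.

Let $X,X'$ be independent draws from the prior, and let $0<\tau<1$.  Fix $y$, and put $\omega:=W_X(y)$
and $\omega':=W_{X'}(y)$.  Let $\mu=\mu(y)$ be the least value with $\PP(\omega\le\mu)\ge\tau$.  Then
$\PP(\omega<\mu)\le\tau$, so
\[
\E(\mu-\omega)_+\le\tau\mu\le\frac{\tau}{1-\tau}\,\E\omega,
\qquad
\tau\,\E(\omega-\Lambda\mu)_+\le\E(\omega-\Lambda\omega')_+.
\]
Sum over $y$ and use Lemma~\ref{lem:tail}.  The mean distance is at most $\tau/(1-\tau)+4\delta/\tau$.  For
$\tau=2\sqrt\delta/(1+2\sqrt\delta)$ this equals $4\sqrt\delta+4\delta$.  Adding the initial $2\delta$ proves
the first property.

Clipping is monotone, and it is $1$-Lipschitz on both the linear and the logarithmic scale.  Thus
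$|w_b-w_a|\le|W_b-W_a|$ and $|w_b/w_a-1|\le|W_b/W_a-1|$.  Outside $E$, multiply these inequalities.  On
$E$, use $(w_b-w_a)^2/w_a\le\Lambda(W_b-W_a)$.  By Lemma~\ref{lem:tail}, the total is at most
$\Lambda^2/n+4\delta\Lambda\le\chi$.
\end{proof}

The parameter $g$ enters the upper bound only through the following corollary.

\begin{corollary}[A common reference measure]\label{cor:floor}
Let $w$ be as in Theorem~\ref{thm:envelope}, and put $m:=\max\{\min_xw_x,\;\gamma\,\pi w\}$.  Then
$m\le\theta w\le\Lambda m$ for all $\theta\in\Delta_d(\gamma,\pi)$.  Put $\overline w:=0$ if $n\eps^2\ge1$,
and $\overline w:=w_1$ otherwise.  For every $x$,
\begin{gather}
\sum_y\frac{(w_x-\overline w)^2}{m}\le Cgn\eps^2,\label{eq:K}\\
\sum_y\frac{(w_x-\overline w)^2}{w_x}\le C,\qquad
\frac{(w_x-\overline w)^2}{w_x\,m}\le Cn,\qquad
|w_x-\overline w|\le\Lambda\min\{m,w_x\}.\label{eq:side}
\end{gather}
\end{corollary}

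\begin{proof}
The bounds on $\theta w$ and the last bound in \eqref{eq:side} follow from $\theta\ge\gamma\pi$ and
$\max_aw_a\le\Lambda\min_aw_a$.  If $n\eps^2\ge1$, the first two quantities in \eqref{eq:side} are at most
$2$ and $\Lambda\le41n$.  Otherwise they are at most $\chi\le C$ and $\Lambda^2\le Cn$.

For every input $a$ we have
\[
\sum_y\frac{(w_x-\overline w)^2}{w_a}\le4\chi.
\]
If $\overline w=w_1$, this is the triangle inequality through $w_a$.  If $\overline w=0$, the sum is at most
$\chi+2\|w_x\|_1\le4\chi$.  We now bound the left side of \eqref{eq:K} in five ways.
\begin{itemize}
\item Since $1/m\le\sum_a1/w_a$, it is at most $4\chi d$.
\item For each $y$, choose $a$ minimizing $w_a(y)$.  This bounds each term by $4\chi$, and the sum by
$4\chi k$.
\item By Jensen's inequality, $1/m\le\gamma^{-1}\sum_a\pi_a/w_a$.  This gives $4\chi/\gamma$.
\item Since $1/m\le\Lambda/w_1$, it is at most $4\chi\Lambda$.
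\item The term $1/\eps$ of $g$ matters only when $n\eps^2\ge1$.  In that case
$\sum_yw_x^2/m\le2\Lambda=82\,n\eps^2/\eps$.\qedhere
\end{itemize}
\end{proof}

\section{Simulation by an amplified protocol}

\begin{theorem}[Alphabet-sensitive simulation]\label{thm:simulation}
Let $W:[d]\to\Delta([k])$ be canonically private.  For all $\gamma$ and $\pi$, there is an amplified
protocol with $n\le N\le Cn\sqrt g\,L^4$ users that simulates $W$ on $\Delta_d(\gamma,\pi)$ with error
$6n\sqrt\delta$.
\end{theorem}

The protocol performs rejection sampling on a public list of candidate outputs.  Whether a candidate
should be accepted depends on a linear statistic of $\theta$, which is known only with noise.  The proof
arranges that the acceptance probability is a fixed function of this statistic.  By scale invariance,
the noise then changes the number of accepted candidates but not their distribution.

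\begin{proof}
Take $w,m,\overline w$ from Corollary~\ref{cor:floor}.  We choose large absolute constants $C_1,C_2,C_3$ in
this order, and set
\begin{gather*}
\ell:=\lceil C_3L\rceil,\qquad \rho:=16n\ell,\qquad A_1:=C_1n\ell^2,\qquad A_2:=C_1gn^2\eps^2\ell,\\
N_0:=\lceil C_2n\sqrt g\,\ell^3\rceil,\qquad T:=50\ell,\qquad N:=2N_0T.
\end{gather*}
Fix $\theta\in\Delta_d(\gamma,\pi)$ and put $q:=\theta w$.  The protocol will not depend on $\theta$.

\smallskip\noindent\emph{Step 1: the seed.}
The seed is a Poisson process of \emph{candidates} $(y_i,u_i)$ on $[k]\times[1/2,2\Lambda]$ with intensity
$\rho\,m(y)\dd u$.  The expected number of candidates is at most $4\rho\Lambda$.  Define
\[
F_i(x):=\frac{w_x(y_i)}{m(y_i)u_i},\qquad
b_i:=\frac{\overline w(y_i)}{m(y_i)u_i},\qquad
\varphi_i(x):=F_i(x)-b_i,
\]
and
\[
S_1(x):=\sum_i\Bigl(|\varphi_i(x)|+\frac{\varphi_i(x)^2}{F_i(x)}\Bigr),
\qquad
S_2(x):=\sum_i\varphi_i(x)^2.
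\]
By \eqref{eq:side}, the terms of $S_1(x)$ are at most $Cn$, and
$\E S_1(x)\le C\rho\log(4\Lambda)\le Cn\ell^2$.  The terms of $S_2(x)$ are at most $4\Lambda^2$.  Since
$\int_{1/2}^\infty u^{-2}\dd u=2$, \eqref{eq:K} gives $\E S_2(x)\le C\rho gn\eps^2$.

Call $x$ \emph{good} if $S_1(x)\le A_1$ and $S_2(x)\le A_2$.  The variance of each sum is at most its mean
times the bound on its terms.  So for large $C_1$, \eqref{eq:bernstein} gives, for every fixed $x$,
\begin{equation}\label{eq:good}
\PP(x\text{ is not good})\le2e^{-2\ell},\qquad \E S_1(x)^2\le A_1^2,\qquad \E S_2(x)^2\le A_2^2.
\end{equation}

\smallskip\noindent\emph{Step 2: the reports.}
Let $\mathcal V:=\{\pm2^j:j\ge0,\ 2^j<8A_1\}$, so that $|\mathcal V|\le C\ell$.  A \emph{token} is a pair
$(i,v)$ with $v\in\mathcal V$.  Fix an input $x$ and suppress it from the notation.  Put
\[
v_i^0:=\min\Bigl\{\frac{A_1F_i}{F_i+|\varphi_i|},\;\frac{A_2}{|\varphi_i|}\Bigr\}.
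\]
Since $|\varphi_i|\le\Lambda F_i$ and $|\varphi_i|\le2\Lambda$, we have $1\le v_i^0\le A_1$.  Let
$v_i\in\mathcal V$ satisfy $4v_i^0\le|v_i|<8v_i^0$ and have the sign of $\varphi_i$ (positive if
$\varphi_i=0$).  Let $p_i:=\varphi_i/v_i\ge0$.  Then
\begin{equation}\label{eq:tokens}
p_iv_i=\varphi_i,\qquad
p_iv_i^2\le8\min\{A_1F_i,A_2\},\qquad
\sum_ip_i\le\frac14\Bigl(\frac{S_1}{A_1}+\frac{S_2}{A_2}\Bigr).
\end{equation}
Put $s:=N_0/(2000\,\ell\,|\mathcal V|)$.  A \emph{cloud} is a multiset that contains, independently,
$\Poi(s/v^2)$ copies of each token $(i,v)$.

Each user draws a cloud.  A user whose input is good also \emph{plants} at most one extra token, choosing
$(i,v_i)$ with probability $p_i$.  This is possible because $\sum_ip_i\le1/2$.  Other users plant nothing.
The resulting multiset is the user's single report, up to a small correction made in the next step.

\smallskip\noindent\emph{Step 3: local privacy.}
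Let $\Gamma$ be the law of a cloud.  Adding one to a $\Poi(\lambda)$ variable multiplies its mass function
at $j$ by $j/\lambda$.  So the report of a good input $x$ has density
\[
r_x(\omega)=1+\sum_ip_i\Bigl(\frac{v_i^2}{s}\,\omega_{i,v_i}-1\Bigr)\ge\frac12
\]
with respect to $\Gamma$, where $\omega_{i,v}$ is the multiplicity of $(i,v)$.  For other inputs $r_x=1$.

Under $\Gamma$, the variable $r_x-1$ is a centered Poisson sum.  By \eqref{eq:tokens}, its variance is at
most $A_2/s$ and its terms are at most $8A_2/s$.  Planting a token increases $r_x$ by one such term.  Put
$\zeta:=A_2\ell/s$ and $a:=\sqrt{2\zeta}+16\zeta$.  Then \eqref{eq:bernstein} gives
\[
\Gamma(r_x<1-a)\le e^{-\ell},\qquad \int_{\{r_x>1+a\}}r_x\dd\Gamma\le e^{-\ell}.
\]
Define the channel $V$ by clipping $r_x$ to $[1-a,1+a]$ and normalizing.  Clipping changes $r_x$ by at most
$2e^{-\ell}$ in $L^1(\Gamma)$.  So $V_x$ is within total variation $2e^{-\ell}$ of the law in Step 2, and $V$
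is $\eps_0$-LDP with
\[
e^{\eps_0}=\frac{1+a}{\max\{1/2,1-a\}}\cdot\frac{1+2e^{-\ell}}{1-2e^{-\ell}}
\le1+C\bigl(\sqrt\zeta+\zeta+e^{-\ell}\bigr).
\]
Since $\Cmax(\eps_0)\le\min\{(e^{\eps_0}-1)^2,e^{\eps_0}-1\}$, we get $\Cmax(\eps_0)\le C(\zeta+e^{-2\ell})$.
Moreover,
\begin{equation}\label{eq:sqrt}
\zeta\le\frac{Cgn^2\eps^2\ell^4}{N_0}\le\frac{C}{C_2^2}\,N_0\eps^2,
\qquad
e^{-2\ell}\le\eps^2\le\frac{N_0\eps^2}{C_2},
\end{equation}
with $C$ independent of $C_2$ and $C_3$.  For large $C_2$ we obtain
$\Cmax(\eps_0)\le N_0\eps^2/10\le N\eps^2/(10^3L)$ and $N\ge10^3L$.  Thus the protocol is amplified for
every seed.

\smallskip\noindent\emph{Step 4: independent estimates.}
At a cost of $2Ne^{-\ell}$ in total variation, assume that the reports are those of Step 2.  The analyst
orders them at random and forms $T$ groups of size $2N_0$.  In each group the analyst draws
$K\sim\Poi(N_0)$, keeps the first $K$ reports, and adds $2N_0-K$ fresh clouds.  The probability that
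$K>2N_0$ in some group is at most $Te^{-N_0/3}$; in that event the analyst gives up.

Let $Z_{i,v}$ be the total multiplicity of $(i,v)$ in a group.  It comes from exactly $2N_0$ clouds and from
the planted tokens of a Poisson number of users.  Up to the error just stated, and conditionally on the
seed, the $Z_{i,v}$ are therefore independent Poisson variables with means
\begin{equation}\label{eq:means}
\frac{2N_0s}{v^2}+N_0\sum_{x\text{ good}}\theta_x\,p_i(x)\,\one\{v_i(x)=v\}.
\end{equation}
Extend this sum to all $x$, in all groups.  The cost in total variation is at most the added mean, namely
$TN_0\sum_{x\text{ not good}}\theta_x\sum_ip_i(x)$.  By \eqref{eq:good}, \eqref{eq:tokens}, and
Cauchy--Schwarz, its expectation over the seed is at most $Ne^{-\ell}$.  From now on we use this ideal model.

In each group the analyst computes
\[
\widehat F_i:=b_i+\frac1{N_0}\sum_{v\in\mathcal V}v\,Z_{i,v}.
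\]
Given the seed, these variables are independent across candidates and groups.  The cloud terms in
\eqref{eq:means} are even in $v$, so $\widehat F_i$ has mean
\[
f_i:=\sum_x\theta_xF_i(x)=\frac{q(y_i)}{m(y_i)u_i}.
\]
Take $C_2\ge8000\,C_1$.  By \eqref{eq:tokens}, the centered Poisson sum $\widehat F_i-f_i$ has terms of
size at most $8A_1/N_0\le1/(1000\ell)$ and variance at most
\begin{equation}\label{eq:variance}
\frac{8A_1f_i+2s|\mathcal V|}{N_0}\le\frac{f_i+1}{1000\,\ell}.
\end{equation}

\smallskip\noindent\emph{Step 5: acceptance.}
For each candidate and each group, the analyst tosses a coin whose probability of heads is
$(\widehat F_i+1)/5$ clipped to $[0,1]$.  The candidate is accepted if at least $2T/5$ of its $T$ coins show
heads.  Define
\[
\psi(f):=\begin{cases}
0,&f\le1/2,\\
\PP\bigl(\Bin(T,(f+1)/5)\ge2T/5\bigr),&1/2<f<2,\\
1,&f\ge2.
\end{cases}
\]
We claim that, given the seed, candidate $i$ is accepted with probability within $(T+1)e^{-\ell/2}$ of
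$\psi(f_i)$.

Suppose $f_i\le3$.  By \eqref{eq:bernstein} and \eqref{eq:variance}, $|\widehat F_i-f_i|\le1$ except with
probability $2e^{-\ell}$, and on this event no clipping occurs.  By Cauchy--Schwarz, each coin shows heads
with probability within $e^{-\ell/2}$ of $(f_i+1)/5$.  This proves the claim for $1/2<f_i<2$.  For
$f_i\le1/2$ we have $(f_i+1)/5\le3/10$, and for $2\le f_i\le3$ we have $(f_i+1)/5\ge3/5$.  In these cases
Hoeffding's inequality bounds the additional error by $e^{-2T/100}=e^{-\ell}$.

Suppose $f_i>3$.  Then $f_i-5/2\ge f_i/6$, so Chebyshev's inequality gives $\PP(\widehat F_i<5/2)\le0.02$.
Each coin shows heads with probability at least $0.7\cdot0.98>3/5$, and Hoeffding's inequality applies
again.  This proves the claim.

At a further cost of $4\rho\Lambda(T+1)e^{-\ell/2}$, we may therefore assume that the candidates are accepted
independently with probabilities exactly $\psi(f_i)$.

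\smallskip\noindent\emph{Step 6: scale invariance.}
The analyst collects the symbols $y_i$ of the accepted candidates, and adds an independent Poisson process
on $[k]$ with intensity $\rho m/2$.  Put $f=q(y)/m(y)\in[1,\Lambda]$.  Then $\psi(f/u)=1$ for $u\le1/2$, and
$\psi(f/u)=0$ for $u\ge2\Lambda$.  By the thinning theorem, the collected symbols form a Poisson process
with intensity
\[
\rho\,m(y)\int_0^\infty\psi(f/u)\dd u=\rho\,\kappa\,q(y),
\qquad
\kappa:=\int_0^\infty\psi(1/u)\dd u\in[1/2,2].
\]
The constant $\kappa$ does not depend on $y$.  The total intensity is at least $4n\ell$, so there are at
least $n$ points except with probability $e^{-\ell/2}$.  The analyst outputs the histogram of $n$ of them,
chosen uniformly without replacement.  Its law is $\Mult(n,q/\|q\|_1)$.  By \eqref{eq:envelope}, this is
within total variation $5n\sqrt\delta$ of $\Mult(n,\theta W)$.

Since $g\le\sqrt n$ and $\Lambda\le41n$, the other errors in Steps 4--6 add up to at most
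$Cn^2\ell^4e^{-\ell/2}$, with $C$ independent of $C_3$.  As $n^2\le1/\delta$, this is at most $\delta$ for
large $C_3$.  The total error is at most $5n\sqrt\delta+\delta\le6n\sqrt\delta$.
\end{proof}

\begin{remark}
The square root arises in \eqref{eq:sqrt}.  Multiplying the number of users by $K$ gives $K$ times as many
reports, and it also multiplies the admissible value of $\Cmax(\eps_0)$ by $K$.  Together these pay for a
factor $K^2$ in \eqref{eq:K}.
\end{remark}

\section{The square-root law}

\begin{theorem}[Square-root law]\label{thm:law}
Assume \eqref{eq:standing}, and let $g=\min\{d,k,1/\gamma,n\eps,1/\eps\}$.  Then
\[
\frac{c\sqrt g}{L^{3/2}}\le G^{\mathrm{obl}}\le G^{\mathrm{amp}}\le C\sqrt g\,L^4.
\]
The same bounds hold if the gains are defined using canonically private channels.
\end{theorem}

\begin{proof}
The middle inequality is Proposition~\ref{prop:oblivious}(ii).  The last follows from
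Theorem~\ref{thm:simulation}, because $6n\sqrt\delta\le1/10$.

For the first, we may assume $g\ge15c_\ast L$; otherwise it follows from $G^{\mathrm{obl}}\ge1$.  Let $D$ be
the largest number of the form $2^r-1$ not exceeding $g/(c_\ast L)$, and let $t:=c_\ast L/(n\eps)$.  Then
\[
D\ge\max\Bigl\{15,\frac{g}{3c_\ast L}\Bigr\},\qquad
D\le\min\Bigl\{\frac1\eps,\frac1t,\frac1\gamma\Bigr\},\qquad
2D+1\le\min\{d,k\}.
\]
Also $\delta\le\eps/\sqrt D$.  Take the hole channel with the parity queries $h_z$ and with $p$ as in
\eqref{eq:hole-parameters}.  Pad it with repeated rows and unused outputs.  It is private by
Theorem~\ref{thm:hole}(i).

Take $\beta=1$.  All the populations $\theta_z^\pm$ lie in $\Delta_d(\gamma,\pi)$.  By
Theorem~\ref{thm:hole}(ii) and Markov's inequality, the sign of $\widehat h$ distinguishes $\theta_z^+$ from
$\theta_z^-$ with error probability at most $1/100$, for every $z$.  If an oblivious mechanism $M$ simulates
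the channel with error $1/10$, then $\TV(M(\theta_z^+),M(\theta_z^-))\ge3/4$ for every $z$.  By
\eqref{eq:barrier},
\[
\frac Nn\ge\frac{3\sqrt D}{16\,nt\eps}=\frac{3\sqrt D}{16\,c_\ast L}\ge\frac{c\sqrt g}{L^{3/2}}.
\]
The final assertion holds because the lower bound uses a private channel, while the upper bound needs only
canonical privacy.
\end{proof}

For example, take $\eps=n^{-1/2}$, $\delta=n^{-3}$, and $d=k=\lceil\sqrt n\,\rceil$, with $n$ large.  Then
$n$ users, each sending $\frac12\log_2n+O(1)$ bits, solve a testing problem for which every oblivious
mechanism needs $n^{5/4}$ users, up to logarithms.  Since $g\le\sqrt n$ always, the exponent $5/4$ is the
largest possible.

\begin{corollary}[Linear problems]\label{cor:linear}
Let $\|\cdot\|$ be a seminorm on $\R^d$.  Suppose that a canonically private channel admits an estimator with
$\PP_\theta(\|\widehat\theta-\theta\|>\alpha)\le\beta$ for all $\theta\in\Delta_d$.  Then an amplified protocol
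with at most $CnL^4$ users admits an estimator with
\[
\PP_\theta\bigl(\|\widetilde\theta-\theta\|>2\alpha\bigr)\le\beta+6n\sqrt\delta
\qquad\text{for all }\theta\in\Delta_d.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:simulation} with $\gamma=1/2$ and $\pi=e_1$.  Before reporting, each user replaces
the input by $1$ with probability $1/2$.  This preserves $\eps_0$-LDP and changes the population to
$(\theta+e_1)/2$.  Compute $\widehat\theta$ from the simulated histogram, and output
$\widetilde\theta:=2\widehat\theta-e_1$.
\end{proof}

\begin{remark}[No better amplification theorem closes the gap]\label{rem:blackbox}
Suppose only that every $\eps_0$-LDP channel is $(\eps,\delta)$-private after $N\ge n$ reports are shuffled.
Apply Lemma~\ref{lem:tail}, with $N$ in place of $n$, to binary randomized response.  Its first conclusion
forces $e^{\eps_0}\le41N\eps$.  Its second then gives $N\Cmax(\eps_0)\le(41N\eps)^2$.

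Let $V$ be any $\eps_0$-LDP channel, and put $m:=\min_xV_x$ and $v_z:=\E_\xi[h_z(\xi)V_\xi]$.  For $\beta=1$,
the squared Hellinger distance between $\theta_z^+V$ and $\theta_z^-V$ is at most $t^2\sum_yv_z^2/m$.  By
Bessel's inequality and the proof of Proposition~\ref{prop:oblivious}(ii), these quantities sum over $z$ to
at most $2t^2\Cmax(\eps_0)$.  So the average total variation between the laws of $N$ reports is at most
\[
t\sqrt{2N\Cmax(\eps_0)/D}\le58\,Nt\eps/\sqrt D.
\]
Hence the lower bound of Theorem~\ref{thm:law} holds against every amplification theorem that uses only
$\eps_0$.
\end{remark}

\section{Discussion}

Growing alphabets do give the shuffle model power that amplified local privacy lacks, and
Theorem~\ref{thm:law} says when.  A polynomial gain requires three conditions together.  Both alphabets must
be large.  The parameter $\eps$ must be polynomially far from both $1/n$ and $1$.  Finally, the admissible
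populations must have no substantial known component in common.

The last condition rules out a polynomial gain in frequency estimation, the setting of \cite{Shvets}.  In a
linear problem, users can create a common component themselves at the price of a constant factor in
accuracy.  In the selected-query problem, a constant fraction of users with known pointers would fill the
hole.

Several questions remain.  We have not determined the power of $\log(1/\delta)$ in the law, nor treated
$\delta$ between $n^{-2}$ and $n^{-1}$.  We do not know whether the simulation can avoid the public seed, or
whether it extends to fixed datasets and to user-dependent channels.  It would also be useful to identify
standard nonlinear estimation problems in which data-dependent noise yields a polynomial gain.

\end{document}
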